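# PARSING WITH RECURSIVE UNIT RULES: A TRICHOTOMY FOR REENTRANCY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine which patterns of reentrancy can be allowed in the recursive unit rules of a typed feature structure grammar without losing decidability. We use the formalism of Wintner and Francez ([18]), in which rules have non-empty bodies and unification performs no type inference, and we take the structures written in the grammar to be acyclic. The reentrancies of branching rules, non-recursive rules and lexical entries are unrestricted. Features whose values the recursive rules merely keep in place or replace, without further sharing, are not counted.

Only recursive rules whose head and body share a value matter, and every set of patterns for them falls into one of three cases. If they have a single tag, occurring once in the head and once in the body, every language generated is in NP. If the single tag may occur more often, the grammars generate exactly the $\epsilon$-free languages in **NSPACE($n\log n$)** when unification rejects cycles, and exactly the $\epsilon$-free **recursively enumerable** languages when it admits them. If a second tag of any kind is allowed, all $\epsilon$-free recursively enumerable languages arise, with or without cycles.

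## 1 Introduction

Recognition is undecidable for grammars based on typed feature structures (TFSs). In the absence of empty rules the sole cause is recursion through *unit rules*, those with one element in the body. Such rules can simulate a Turing machine ([9, 12]), and so can linguistically motivated lexical rules ([4]).

Two remedies have been studied. The first is *off-line parsability*, which requires that each string have only finitely many relevant analyses ([10, 14, 16, 18, 19]). In its classical form it forbids the recursion, and recognition is then NP-complete ([17]). Several of the more liberal forms are themselves undecidable, although a decidable one is given in [8]. The second remedy limits reentrancy in *all* the rules, and leads to small classes with polynomial parsers ([7, 12]). For example, the one-reentrant grammars of [7] generate the tree-adjoining languages. Keller and Weir ([12]) mention, without adopting it, the option of letting a daughter share only one subtree with its mother.

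In this paper we limit reentrancy only in the rules that cause the problem, and ask how much of it they can be given. The multi-rooted structures of [18] make the question precise: a unit rule is a graph with two roots, and its reentrancies are described by the number of paths from each root to each shared node. We answer the question for every set of such descriptions. The resulting decidable classes are recognized by inspecting the rules. They include grammars that give a single word infinitely many incomparable analyses, so that the chart parser of [18] never reaches a fix-point.

Section 2 fixes the formalism. Section 3 defines **sharing patterns** and states the classification. Section 4 presents a recognition algorithm and proves it correct, and section 5 proves the lower bounds. Examples are collected in the appendix. For grammars with acyclic rules, no empty rules and no type inference, our contributions are:

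- A decision procedure, over acyclic structures, for all grammars whose recursive unit rules have one tag, together with a proof that they generate exactly the $\epsilon$-free languages in NSPACE($n\log n$);

- A proof that the same grammars generate all $\epsilon$-free recursively enumerable languages once unification may create cycles, even if the tag occurs only three times;

- A classification of all remaining patterns, which give either derivations of quadratic size or all $\epsilon$-free recursively enumerable languages.

Complexity bounds refer to a fixed grammar. The classification concerns patterns; an individual grammar with an undecidable pattern may still have a decidable language.

## 2 Feature Structures and Grammars

### 2.1 Graphs and Unification

Fix a finite set FEATS of features and a finite lattice TYPES of types, with most general type $\bot$ and inconsistent type $\top$. As in the unification of [18], appropriateness plays no role.

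**Definition 2.1 (Graphs)** *A **graph** is a finite set of typed nodes, with arcs labeled by features, at most one for each node and feature. We write $u.\pi$ for the node reached from $u$ by the path $\pi$. A graph is **consistent** if no node has type $\top$. A **morphism** of graphs is a map of nodes that preserves labeled arcs and sends each node to one whose type is at least as specific.*

A TFS is a graph with a root from which all nodes are reachable. A multi-rooted structure (MRS) has a list of distinct roots instead, and each node is reachable from one of them.

**Definition 2.2 (Gluing)** *Let $E$ be a set of pairs of nodes of a graph $X$. Let $\sim$ be the least equivalence containing $E$ such that $u\sim v$ implies $u.f\sim v.f$ whenever both are defined. The nodes of the graph $X/E$ are the classes of $\sim$, its arcs are the images of the arcs of $X$, and the type of a class is the least upper bound of the types of its members.*

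Unification of two disjoint TFSs is the gluing of their roots. A morphism from $X$ that identifies the pairs in $E$ factors through $X/E$. A graph that has a morphism to a consistent (acyclic) graph is itself consistent (acyclic).

Gluing acyclic graphs can create cycles, so the formalism has two interpretations ([19]). Under the **general interpretation** a **model** is a consistent graph. Under the **acyclic interpretation** it is a consistent acyclic graph. An **extension** of a model is a model obtained by adding new nodes and arcs that leave the new nodes.

**Lemma 2.3 (Extension)** *Let $S$ be a model and $S'$ a subgraph closed under outgoing arcs. Every morphism from $S'$ to a model $M$ extends to a morphism from $S$ to an extension of $M$.*

**Proof:** Add to $M$ a copy of the nodes outside $S'$, and direct their arcs into $S'$ to the images in $M$. No arc leads from $M$ to a new node, so acyclicity is preserved.

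The next lemma says that gluing makes paths converge only at places that are known in advance.

**Lemma 2.4 (Key nodes)** *Let some nodes of $X$ be called **key**, so that every other node has exactly one incoming arc and $E$ relates only key nodes. Call a class key if it has a key member. Then in $X/E$:*

*(a) every non-key class has exactly one incoming arc;*

*(b) every arc entering a key class is the image of an arc entering a key member of that class;*

*(c) every path without key inner nodes is the image of a path of $X$ without key inner nodes.*

**Proof:** Equivalent nodes are joined by a sequence of links. Each link is either a pair from $E$, in some order, or a pair $(u.f,v.f)$ with $u\sim v$. A link at a non-key node is of the second kind. Hence the unique arc entering that node has the same image as an arc entering the other end of the link. Following links through a non-key class gives (a), and following them up to the first key member gives (b).

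For (c), choose a preimage of the last arc. If the path is longer, the source of this preimage lies in a non-key class. By (a), its incoming arc is a preimage of the preceding arc. Continue backwards.

### 2.2 Rules and Grammars

**Definition 2.5 (Grammars)** *A **rule** is an MRS $\langle A_1,\ldots,A_k\Rightarrow A_0\rangle$, $k\ge1$, with **body** $A_1,\ldots,A_k$ and **head** $A_0$. It is a **unit rule** if $k=1$. A **grammar** consists of FEATS, TYPES, a finite set of rules, a start TFS, and a TFS (the **category**) for each of finitely many words. All these structures are consistent and acyclic.*

We use derivation trees in place of the rewriting sequences of [18].

**Definition 2.6 (Language)** *A **derivation tree** for a non-empty string $w$ is an ordered tree whose leaves spell $w$, and in which each vertex with $k\geq 1$ children carries a rule with $k$ body elements. It is **admitted** if its vertices can be assigned nodes of one model $M$ so that:*

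- *the rule at each inner vertex has a morphism to $M$ sending the head root to the node of the vertex, and the body roots to the nodes of its children;*

- *the start TFS and the categories have morphisms to $M$ sending their roots to the nodes of the top vertex and of the respective leaves.*

*The strings with an admitted tree form $L(G)$ under the general interpretation, and $L_{ac}(G)$ under the acyclic one.*

Equivalently, a tree is admitted if gluing disjoint copies of these structures at corresponding roots yields a model. This can be tested in polynomial time, so both languages are recursively enumerable.

## 3 Sharing Patterns

Not every reentrancy in a unit rule needs to be counted. We disregard rules that cannot be iterated and values that never move.

**Definition 3.1 (Recursive rules)** *A unit rule **feeds** a unit rule if the head of the first unifies consistently with the body of the second. A unit rule is **recursive** if it lies on a cycle of this relation.*

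**Definition 3.2 (Passive features)** *A feature $f$ is **passive** in a grammar if in every recursive rule no arc enters a root, and for each root $r$ with an $f$-arc:*

- *the only arcs entering $r.f$ are $f$-arcs of the roots;*

- *every node strictly below $r.f$ has just one incoming arc.*

*The **active part** of a recursive rule is obtained by deleting, at both roots, the arcs and values of the passive features.*

Thus the values of a passive feature in the head and in the body are trees, and they are either identical or disjoint.

**Definition 3.3 (Patterns)** *A **tag** of a recursive rule is a node of its active part with at least two incoming arcs, where being a root counts as one arc. Its **weight** is $(b,h)$, where $b$ and $h$ are the numbers of paths to it from the body root and from the head root.*

*A **pattern** is a finite multiset of pairs $(b,h)$ of natural numbers with $b+h\ge2$. It is **linked** if one of its pairs has $b,h\ge1$. The pattern of a rule is the multiset of the weights of its tags. We write $p\le p'$ if there is an injection from $p$ to $p'$ that decreases no component of any pair. For a set $P$ of patterns, a **$P$-grammar** is one in which the pattern of every recursive rule is $\le$ some member of $P$.*

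The pattern of a rule is linked iff the head and the body of its active part have a node in common: tracing two paths backwards from such a node finds a tag reachable from both roots.

**Theorem 3.4 (Trichotomy)** *Let $P$ be a set of patterns. For grammars as in definition 2.5, exactly one of the following cases holds.*

*(I) Every linked pattern in $P$ is $\{(1,1)\}$. Then, for every $P$-grammar and under both interpretations, each sentence of length $n$ has an admitted tree of size $O(n^2)$, and the language is in NP.*

*(II) Every linked pattern in $P$ has one element, and one of them differs from $\{(1,1)\}$. Then the $P$-grammars generate exactly the $\epsilon$-free languages in NSPACE($n\log n$) under the acyclic interpretation, and exactly the $\epsilon$-free recursively enumerable languages under the general one.*

*(III) Some linked pattern in $P$ has at least two elements. Then, under both interpretations, the $P$-grammars generate exactly the $\epsilon$-free recursively enumerable languages.*

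The acyclic class in case (II) contains all $\epsilon$-free context-sensitive languages, and hence PSPACE-complete ones. By the nondeterministic space hierarchy ([15]) it also contains languages that are not context-sensitive.

**Definition 3.5** *A grammar is **one-tag** if every recursive rule with a linked pattern has exactly one tag. It is **linear** if, in addition, each such tag has weight $(1,1)$.*

Both properties can be tested in time polynomial in the size of the grammar. The $P$-grammars are linear in case (I) and one-tag in case (II).

## 4 Parsing

Fix a grammar $G$. In this section either $G$ is one-tag and the interpretation is acyclic, or $G$ is linear and the interpretation is arbitrary.

We first turn recursive rules into regular constraints on downward movement in a model. For linear grammars these are essentially the functional uncertainty constraints of LFG, with local tests added; satisfiability of functional uncertainty is known to be decidable ([11, 1]). For one-tag grammars each step can also equate paths, so a single constraint can impose unboundedly many reentrancies. We show that only linearly many of them have to be remembered at a time.

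### 4.1 Chains of Unit Rules

A **chain** is a possibly empty sequence $\rho_1\cdots\rho_k$ of recursive rules. It **leads** from $u_0$ to $u_k$ in a model if there are nodes $u_i$ such that each $\rho_i$ has a morphism sending its head root to $u_{i-1}$ and its body root to $u_i$. We use the same word for sequences of active parts and of other unit rules.

**Lemma 4.1** *There is a finite automaton over the recursive rules, with a graph $Z_q$ having two distinguished nodes for each state $q$, such that the following holds. If a chain leads from $u$ to $v$ in $M$, then*

*($*$) its active parts lead from $u$ to $v$, the automaton reads it and ends in a state $q$, and $Z_q$ has a morphism to $M$ sending the distinguished nodes to $u$ and $v$.*

*Conversely, if ($*$) holds in $M$, the chain leads from $u$ to $v$ in an extension of $M$.*

**Proof:** If no feature is passive, the statement is trivial. Adding a missing arc with a new $\bot$ leaf to a rule changes neither language, so assume that all passive features are present at both roots.

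For a passive $f$, divide the positions $0,\ldots,k$ into intervals, putting $i-1$ and $i$ together iff $\rho_i$ shares its $f$-value. The trees that the rules place at $u_i.f$, for $i$ in one interval, must unify consistently. Their unification is a tree of bounded depth. The automaton remembers, for each $f$, the trees of the first and of the current interval, and whether these intervals coincide. It blocks on an inconsistency.

The graph $Z_q$ has two nodes of type $\bot$ whose $f$-values are the two remembered trees, taken to be one shared value if the intervals coincide. A separate initial state serves for the empty chain, and its graph has no arcs. This gives ($*$).

Conversely, replace each $u_i$ with $0<i<k$ by a new node with the same type and the same non-passive arcs. Direct its $f$-arc to $u.f$ if $i$ is in the first interval, and to $v.f$ if it is in the last. Otherwise direct it to a new copy of the tree of its interval, one copy for each interval. Since no arc of a rule enters a root, the active parts still have the required morphisms, and now the whole rules do.

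**Definition 4.2 (Funnels)** *A **funnel** is a consistent acyclic TFS with a distinguished **target** node, possibly the root, in which every node other than the root and the target has exactly one incoming arc. In a model, $F(u,v)$ means that $F$ has a morphism sending its root to $u$ and its target to $v$.*

Let $d\ge1$ bound the number of arcs in a rule. A funnel is **short** if every path in it that does not have the target as an inner node has length at most $d$. Short funnels have depth at most $2d$, so there are finitely many.

**Definition 4.3 (Letters)** *The letter ${\downarrow}F$ **holds** from $u$ to $v$ if $F(u,v)$, and the letter ${\uparrow}F$ holds if $F(v,u)$. For TFSs $A,B$, the **cut** $(A|B)$ is a letter that holds from $u$ to $v$ if $A$ and $B$ have morphisms sending their roots to $u$ and $v$, respectively. Sequences of letters are interpreted by composition of relations.*

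Let $H$ and $B$ be the head and the body of an active part. If the pattern is not linked, they are disjoint, and the active part defines the same relation as $(H|B)$. If it is linked, with tag $z$, they are short funnels with target $z$, and their common nodes are those reachable from $z$. The active part then defines the same relation as ${\downarrow}H\,{\uparrow}B$. In a linear grammar these funnels are trees.

A chain therefore zigzags through the model. The next lemma removes its peaks without enlarging the alphabet indefinitely.

**Lemma 4.4 (Peaks)** *Let $B,H$ be short funnels, and trees if $G$ is linear. Suppose that their unification $C$ is a model. Then there is a letter $\ell$ such that:*

- *if ${\uparrow}B\,{\downarrow}H$ holds from $u$ to $v$ in a model, so does $\ell$;*

- *if $\ell$ holds from $u$ to $v$, then ${\uparrow}B\,{\downarrow}H$ does so in an extension.*

*The letter $\ell$ is a cut of two trees of depth at most $d$, or ${\downarrow}F$ or ${\uparrow}F$ for a short funnel $F$, which is a tree if $G$ is linear. If $C$ is not a model, ${\uparrow}B\,{\downarrow}H$ never holds.*

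**Proof:** Let $z,z'$ be the classes of the targets of $B,H$. The sequence ${\uparrow}B\,{\downarrow}H$ holds from $u$ to $v$ iff $C$ has a morphism sending $z,z'$ to $u,v$. This proves the last assertion.

Suppose $C$ is a model. It is acyclic, because in the linear case it is a tree. In particular no arc enters its root. Let $C'$ be the part reachable from $z$ or $z'$, and apply lemma 2.4 with the roots and targets as key nodes. Every node of $C'$ other than $z,z'$ has one incoming arc. Every path of $C'$ having neither as an inner node has length at most $d$.

If $z'$ is reachable from $z$, then $C'$ is a short funnel with root $z$ and target $z'$, and we take $\ell={\downarrow}C'$. Otherwise, if $z$ is reachable from $z'$, we take ${\uparrow}C'$ with root $z'$ and target $z$. If neither is reachable from the other, the parts below them are trees of depth at most $d$. They are disjoint, as one sees by following the unique incoming arcs backwards. We then take their cut.

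In each case $\ell$ says that $C'$ has a morphism sending $z,z'$ to $u,v$. The first assertion follows by restriction and the second by lemma 2.3.

**Definition 4.5 (Systems)** *A **system** is a graph $\Phi$ with a finite collection of **walkers**. A walker has a start node $s$ and a goal node $t$ in $\Phi$, and a finite automaton over short funnels. A **solution** consists of a morphism $g$ from $\Phi$ to a model and, for each walker, a **descent**: a word $F_1\cdots F_l$ accepted by its automaton, with nodes $g(s)=u_0,\ldots,u_l=g(t)$ such that $F_i(u_{i-1},u_i)$ for all $i$.*

**Theorem 4.6 (Reduction)** *Given $w$ of length $n$, a nondeterministic procedure working in space $O(n\log n)$ produces systems with $O(n)$ nodes and $O(n)$ walkers, such that $w$ is a sentence iff one of them has a solution. The automata come from a finite set computable from $G$, and their funnels are trees if $G$ is linear. A solution whose descents have total length $l$ yields an admitted tree of size $O(n+l)$.*

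**Proof:** In the automaton of lemma 4.1, replace each rule by its cut, or by ${\downarrow}H\,{\uparrow}B$ through a new state. Call the result $\mathcal A_0$. Saturate it in the manner of [3, 2]: whenever ${\uparrow}B\,{\downarrow}H$ labels a path from $p$ to $q$ and lemma 4.4 supplies a letter $\ell$, add an $\ell$-transition from $p$ to $q$. There are finitely many letters, so the process ends with an automaton $\mathcal A$.

Each added transition abbreviates a fixed path of $\mathcal A_0$. Hence a run of $\mathcal A$ whose word holds from $u$ to $v$ expands to a run of $\mathcal A_0$ between the same states, longer by at most a constant factor, whose word holds from $u$ to $v$ in an extension.

In the other direction, consider a shortest run of $\mathcal A$ between two given states whose word holds from $u$ to $v$. By lemma 4.4 it has no factor ${\uparrow}B\,{\downarrow}H$. It uses no cut transition twice, since the cut also holds from the start of its first use to the end of its second. So the word consists of a bounded number of **valleys** of the form ${\downarrow}^*{\uparrow}^*$, separated by cuts.

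In an admitted tree, a non-recursive rule occurs at most once in any unbroken sequence of unit steps. There are at most $n-1$ branching vertices. The tree is therefore a **skeleton** of size $O(n)$, without recursive rules, with a chain inserted above each vertex.

The procedure guesses a skeleton, and puts into $\Phi$ disjoint copies of its rules, its categories and the start TFS. Each vertex of the skeleton is represented by a root $u$ in the copy above it and by a root $v$ in its own copy. For each such pair, the procedure guesses the last state $q$ for the chain and glues the distinguished nodes of a copy of $Z_q$ to $u,v$. It also guesses the cut transitions of the run and adds copies of their TFSs.

Each valley now has known end nodes $x,y$ and end states $p,p'$. The procedure guesses its middle state $r$, and adds a new node $t$ of type $\bot$ and two walkers. One goes from $x$ to $t$, using the ${\downarrow}$-transitions from $p$ to $r$. The other goes from $y$ to $t$, using the reversed ${\uparrow}$-transitions from $p'$ to $r$.

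By lemma 4.1 and the form of shortest runs, an admitted tree gives a solution for suitable guesses. Conversely, given a solution, expand its runs and apply lemma 4.1 to each chain in turn. Extensions preserve existing morphisms, so the result is an admitted tree of the stated size.

### 4.2 Parsing as a Downward Sweep

In sections 4.2 and 4.3 the interpretation is acyclic. We solve a system by letting the walkers build a model, and forgetting whatever they have left behind. As in the unification algorithm of [13], the right order of work is from the top of the graph down.

**Definition 4.7 (States)** *A **state** is a system whose graph is a model. We refer to the start node of a walker as its **current node**, and to the initial state of its automaton as its **current control state**. To **trim** a state is to delete the nodes reachable from no current or goal node.*

**Definition 4.8 (Transitions)** *A transition chooses a walker and does one of the following:*

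- ***Advance:** choose an automaton transition labeled $F$ from the current control state, and glue the root of a new copy of $F$ to the current node. The target of the copy becomes the current node, and the control state is updated.*

- ***Retire:** if the control state is final, glue the current node to the goal node and remove the walker.*

*The transition is defined only if the resulting graph is a model. The result is then trimmed.*

**Definition 4.9 (Computation)** *A **computation** on $w$ starts by trimming a system produced by theorem 4.6 whose graph is a model, and proceeds by transitions. It is **successful** if it reaches a state without walkers.*

### 4.3 Proof of Correctness

We show that successful computations exist only for sentences, and that every sentence has one whose states are small. Termination follows by searching the small states.

#### 4.3.1 Soundness

**Theorem 4.10** *If some computation on $w$ is successful then $w\in L_{ac}(G)$.*

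**Proof:** The last state has a solution trivially. If a trimmed state has a solution, so does the untrimmed one, by lemma 2.3. If the result of an advance has a solution, compose it with the morphism from the previous graph to the glued one, and prefix $F$ to the descent of the chosen walker. This solves the previous state. For a retirement, give the walker the empty descent. By backward induction the original system has a solution, and theorem 4.6 applies.

#### 4.3.2 Completeness

**Theorem 4.11 (Size invariant)** *Suppose that a system with graph $\Phi$ and $k$ walkers has a solution. Then there is a successful computation from it in which every state has at most*
$$(|\Phi|+k)\sum_{j=0}^{d}|\mathrm{FEATS}|^{\,j}$$
*nodes.*

**Proof:** Let $M$ be the model of the solution. Give its nodes distinct **heights**, so that every arc leads to a lower node. Let the walkers follow their descents, and always choose a walker whose position in $M$ is highest. Advance it by its next funnel, or retire it if its descent is exhausted.

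At any stage, let $X$ be the disjoint union of $\Phi$ and all funnel copies used so far, and let $E$ record the gluings performed. The solution gives a morphism from $Y=X/E$ to $M$. Hence $Y$ is a model, and its nodes inherit heights. Gluing a pair merges only nodes reachable from that pair. By induction, then, the graph $S$ of the state is the part of $Y$ reachable from the current and goal nodes of the remaining walkers. So all the transitions are defined, and the computation is successful.

To bound $S$, call key the nodes of $\Phi$ and the roots and targets of the funnel copies. Each such root was glued to a current node. So a key class contains a node of $\Phi$, or a present current node, or a node from which some walker has already advanced or retired.

Let $m$ be the greatest height of a present current node. Each goal is reachable in $M$ from the position of its walker, so every node of $S$ has height at most $m$. A node from which a walker has advanced or retired was then the highest current node. Walkers never rise, so its height is at least $m$. If its class is still in $S$, no arc of $S$ can enter it, and it must be a present current or goal node. Goal nodes come from $\Phi$. Therefore $S$ contains at most $|\Phi|+k$ key classes.

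Every other node of $S$ is reached from one of these classes by a path without key inner nodes. By lemma 2.4(c), that path is the image of such a path in $\Phi$ or in a short funnel. Its length is thus at most $d$, and the bound follows.

#### 4.3.3 Termination

**Theorem 4.12** *If $G$ is one-tag then $L_{ac}(G)$ is in NSPACE($n\log n$). Given a one-tag grammar $G$ and a string $w$, it is decidable whether $w\in L_{ac}(G)$.*

**Proof:** By theorems 4.6, 4.10 and 4.11, it suffices to search for a successful computation within the bound of theorem 4.11. Its states have $O(n)$ nodes and walkers, so they are described by $O(n\log n)$ bits. Gluing, testing for a model and trimming need only a constant number of pointers for each node. There are $2^{O(n\log n)}$ such states, so an exhaustive search terminates. The automata and the bound are computable from $G$ and $w$.

### 4.4 Linear Grammars

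For linear grammars we allow both interpretations, and bound the whole model.

**Theorem 4.13** *If $G$ is linear then, under either interpretation, every sentence of length $n$ has an admitted tree of size $O(n^2)$. Both $L(G)$ and $L_{ac}(G)$ are in NP.*

**Proof:** Take a solution, in a model $M$, of a system given by theorem 4.6. The **color** of a node is the typed tree obtained by unfolding $M$ from it to depth $2d$. There are finitely many colors. If a short funnel $F$ is a tree with its target at path $\pi$, then $F(u,v)$ holds iff $F$ subsumes the color of $u$ and $u.\pi=v$.

A descent therefore traces a path in $M$. Whether a path supports a descent for a given walker can be checked by a finite automaton that reads the source color and the feature of each arc, and inspects the last color. Let $\mathcal B$ be the disjoint union of these automata. It depends only on $G$.

Add to $\Phi$ a new unbranched copy of the path of each walker, with types $\bot$, and glue its ends to the start and the goal. The resulting graph $Y$ has a morphism to $M$. Give each node of $Y$ the type and color of its image.

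Apply lemma 2.4, with the nodes of $\Phi$ and the ends of the paths as key nodes. There are $O(n)$ key classes, and by part (b) the number $a$ of arcs entering them is $O(n)$. Every non-key class has exactly one incoming arc and at least one outgoing arc. Counting arcs shows that at most $a$ non-key classes have several outgoing arcs. Call these classes and the key classes **joints**. Then $Y$ consists of $O(n)$ **corridors**, paths between joints whose inner nodes have in-degree and out-degree one. The path of each walker is a concatenation of corridors.

In a corridor $y_0,\ldots,y_m$, let $R_j$ be the relation on the states of $\mathcal B$ induced by the first $j$ arcs. Suppose that $0<j<j'<m$, that $y_j$ and $y_{j'}$ have the same color, and that $R_j=R_{j'}$. Redirect the arc entering $y_j$ to $y_{j'}$, and delete $y_j,\ldots,y_{j'-1}$. This preserves the relation induced by the corridor, the morphism from $\Phi$, and acyclicity. Each $f$-arc still joins colors that are joined by an $f$-arc in $M$. Repeating the operation leaves corridors of bounded length.

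Finally, whenever the color of $y$ has an $f$-subtree and $y$ has no $f$-arc, attach a copy of that subtree. By induction on $j\le2d$, the unfolding at each node of $Y$ now agrees with its color to depth $j$. We have obtained a solution with $O(n)$ nodes.

A shortest descent repeats no pair of a node and a control state, so it has length $O(n)$. Theorem 4.6 gives an admitted tree of size $O(n^2)$, which can be guessed and checked in polynomial time.

## 5 Generative Capacity

In this section the types other than $\bot$ and $\top$ are pairwise inconsistent. We call them **labels**, and each word has a label of its own as its category. We freely use the fact that branching and non-recursive rules can collect the input into a list.

### 5.1 Unit Rules as Programs

**Definition 5.1 (Programs)** *A **program** is a finite automaton over the following **moves**, each performed at a node $u$:*

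- *$test(\pi,a)$ requires that $u.\pi$ have the label $a$, and stays at $u$;*

- *$go(\alpha)$ moves to $u.\alpha$;*

- *$meet(\alpha,\beta)$ requires $u.\alpha=u.\beta$, and moves to that node;*

- *$side(\alpha,\beta;\gamma)$ requires $u.\alpha=u.\beta$, and moves to $u.\gamma$.*

*In the last two moves, $\alpha$ and $\beta$ begin with different features and no argument is a prefix of another. A program **succeeds** at $u$ if some sequence of moves that it accepts can be performed from $u$.*

A program can read a label at a bounded distance by guessing it and testing the guess.

**Lemma 5.2** *Let $Q_1,\ldots,Q_k$ be programs and $\pi_1,\ldots,\pi_k$ paths. There is a set of unit rules with the following property. Some sequence of them leads, in an extension of a model, from a node $x$ labeled **checked** to a node $y$ labeled **unchecked** iff $x.\mathrm{ENV}=y.\mathrm{ENV}=e$ for a node $e$ such that each $Q_i$ succeeds at $e.\pi_i$.*

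*If $side$ is not used, the patterns of the recursive rules can be made all $\le\{(1,2)\}$, or all $\le\{(2,1)\}$. If $meet$ is not used, they can be made all $\le\{(1,1),(0,2)\}$, or all $\le\{(1,1),(2,0)\}$.*

**Proof:** Use the states of the programs as new labels, together with $t_0=\textbf{checked},t_1,\ldots,t_k=\textbf{unchecked}$. In every rule the head and the body share their ENV-value $e$. For each $i$ there are three kinds of rules:

- one with head labeled $t_{i-1}$, and body labeled by the initial state of $Q_i$ with AT-value $e.\pi_i$;

- one for each transition of $Q_i$ from $p$ to $q$, with head labeled $p$ and body labeled $q$. The AT-value of the head is the most general TFS at which the move can be performed. The AT-value of the body is the node of that TFS where the move ends;

- one for each final state of $Q_i$, with head labeled by that state and body labeled $t_i$.

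A sequence of rules from $t_0$ to $t_k$ is exactly a list of accepted sequences of moves, one for each program. Its intermediate nodes can be taken new, with no incoming arcs. This proves the stated property.

Only rules of the second kind can be recursive, and ENV is passive. Their patterns are at most $\{(1,1)\}$ for $test$ and $go$, $\{(1,2)\}$ for $meet$, and $\{(1,1),(0,2)\}$ for $side$. The property is symmetric in $x$ and $y$. Exchanging head and body in every rule, and exchanging the names of $t_0$ and $t_k$, therefore gives the mirrored patterns.

All other unit rules in the grammars that use this lemma will be non-recursive, by the labels of their roots.

### 5.2 One Tag without Cycles

A graph with $n$ nodes can hold $\Theta(n\log n)$ bits in its arcs, as is familiar from pointer machines ([6]). We use this capacity through permutations.

**Definition 5.3 (Deck machines)** *A **deck machine** is a nondeterministic one-tape Turing machine that never leaves the $n$ input cells, the first and last of which are marked. Its tape has a track of flags. It also has a fixed number $c$ of **decks**. Deck $j$ is a permutation $p_j$ of $\{1,\ldots,n\}$, initially the identity; we say that card $i$ lies on cell $p_j(i)$. A transition that does not enter the accepting state may carry one of these operations:*

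- *$swap_j$: the head moves one cell right, and the cards of deck $j$ on the two cells change places;*

- *$check_j$: the transition is allowed only if $p_j(i)$ is the scanned cell for every flagged cell $i$.*

**Lemma 5.4** *Every $\epsilon$-free language in NSPACE($n\log n$) is accepted by a deck machine.*

**Proof:** Short inputs are decided by the finite control. Otherwise let $m=\lfloor n/2\rfloor$ and $l=\lfloor\log_2m\rfloor$. The machine can keep counters on its tape, and can exchange the cards on any two cells by adjacent swaps.

Using the code behind the Fisher–Yates shuffle, a deck holds a stack of up to $m$ digits from $\{1,\ldots,2^l\}$. When it holds $s$ digits, every card beyond $m+s$ is on its own cell. To push $x$, exchange the cards on cells $x$ and $m+s+1$. To pop, guess the cell $x$ on which card $m+s$ lies, confirm it by $check_j$, and exchange the cards on cells $x$ and $m+s$. This returns the last digit pushed and restores the previous permutation.

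A deck thus holds $ml=\Omega(n\log n)$ bits. A work tape of $O(n\log n)$ bits is two stacks. Cut each into blocks of $l$ bits, keep its top block on the tape, and keep the rest in a constant number of decks.

Enforcing a grid by path equations is a standard device in undecidability proofs, for instance for tree automata with equality constraints ([5, chapter 4]). In our setting a program must move to the node it has just equated. We therefore give each column its own programs, and use the same kind of move to carry the permutations.

**Theorem 5.5** *Let $p$ be $\{(1,2)\}$ or $\{(2,1)\}$. Every $\epsilon$-free language in NSPACE($n\log n$) is $L_{ac}(G)$ for some $\{p\}$-grammar $G$.*

**Proof:** Fix a deck machine for the language. Sentences of length one get rules of their own, so let $n\ge2$. Cell numbers are taken modulo $n$.

*Labels.* The content of a cell is its symbol, together with the state if the head is there. A label is a triple (old content, transition, new content), and a row of $n$ labels describes one step. Row 0 has the initial contents, both as old and as new, and a dummy transition. A label is **final** if its transition enters the accepting state. Let $\Delta(x;y_-,y,y_+)$ say that:

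- the old content of $y$ is the new content of $x$;
- $y_-,y,y_+$ carry the same transition of the machine;
- this transition applies to the old content of $y$, if the head is there;
- the new content of $y$ is the one that the transition produces from the three old contents.

If $\Delta$ holds at every cell between two rows, the second row continues the computation correctly, apart from the condition of a $check_j$. The head never moves off the tape, so the wrap-around is harmless.

For a label $x$ carrying $swap_j$, let $\alpha_j(x)$ be the path $RR$ if the head is in its old content, and $LL$ if the head is in its new content. In all other cases let $\alpha_j(x)=LR$.

*The intended model.* It has nodes $u_{r,i}$, labeled by row $r$, and auxiliary nodes $v_{r,i}$. Let $p_j^r$ be deck $j$ before the step of row $r$. The arcs are
$$v_{r,i}.R=u_{r,i}=v_{r,i+1}.L,\qquad v_{r,i}.\mathrm{TO}_j=u_{r,\,p_j^r(i)},\tag{1}$$
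$$u_{r,i}.L=v_{r+1,i}=u_{r,i-1}.R,\qquad u_{r,\,p_j^r(i)}.\mathrm{FRO}_j=v_{r+1,i}.\tag{2}$$

*Programs.* Each program is a loop. The programs $V$ and $V_j$ stop exactly when the label at path $R$ is final, and $U$ and $U_j$ stop exactly when the label $x$ of their own node is final. Otherwise, for $1\le j\le c$:

- $V$ performs $meet(LR,RL)$.

- $U$ tests $\Delta$ on $x$ and the labels at $LL,LR,RR$, and performs $meet(LR,RL)$.

- $V_j$ reads the label at $R$. If it carries $check_j$ and its old content is flagged, $V_j$ tests that the label at $\mathrm{TO}_j$ has the head in its old content. In either case it performs $meet(RL,\mathrm{TO}_j\,\mathrm{FRO}_j)$.

- $U_j$ performs $meet(\alpha_j(x),\mathrm{FRO}_j\,\mathrm{TO}_j)$.

*The grammar.* Over word $i$, a non-recursive rule builds an **unchecked** constituent with ENV-value $v_{0,i}$. The arcs $R,\mathrm{TO}_1,\ldots,\mathrm{TO}_c$ of this node all lead to one node $u_{0,i}$. That node carries the row 0 label for the word, in the version for a first, inner or last cell. The rules of lemma 5.2 run $V$ and all $V_j$ from $v_{0,i}$, and $U$ and all $U_j$ from $v_{0,i}.R$.

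Right-branching rules combine the **checked** constituents, passing up their leftmost and rightmost ENV-values. They test that the right versions were chosen, and impose $v_{0,i+1}.L=v_{0,i}.R$. The top rule imposes this equation for $i=n$. So (1) holds for $r=0$, and $G$ is a $\{p\}$-grammar.

*Correctness.* Given an accepting computation, build the intended model. The arcs $\mathrm{FRO}_j$ are well defined because $p_j^r$ is a permutation. All arcs lead from the $v$-nodes of a row to its $u$-nodes, or from these to the $v$-nodes of the next row. So the model is acyclic, and all the programs succeed in it.

Conversely, take an admitted tree. Suppose that after $r$ iterations the $i$-th copies of $V$ and $V_j$ are at $v_{r,i}$, that of $U$ is at $u_{r,i}$, and that of $U_j$ is at $u_{r,p_j^r(i)}$. Suppose also that (1) holds for $r$, and that rows $0,\ldots,r$ describe a computation, except that a $check_j$ in row $r$ is not yet verified. All this holds for $r=0$.

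If row $r$ is not final, every program performs another iteration. Let $v_{r+1,i}$ and $u_{r+1,i}$ be the next positions of $V$ and $U$.

- The moves of $V$ give the first half of (2).

- The moves of $U$ then give the first half of (1) for $r+1$. Hence $LL,LR,RR$ lead from $u_{r,i}$ to $u_{r+1,i-1},u_{r+1,i},u_{r+1,i+1}$, and the tests of $U$ make row $r+1$ a correct continuation.

- The tests of $V_j$ verify a $check_j$ in row $r$. Its moves give the second half of (2) and bring it to $v_{r+1,i}$.

- The path $\alpha_j$ leads from $u_{r,p_j^r(i)}$ to $u_{r+1,p_j^{r+1}(i)}$. So $U_j$ moves there, and its equation is the second half of (1) for $r+1$.

This completes the induction. The programs make finitely many moves, so some row is final, and the machine accepts.

### 5.3 One Tag with Cycles

Theorem 4.11 rests on the fact that a walker cannot return to a node it has left behind. One cycle is enough to remove this obstacle.

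**Theorem 5.6** *Let $p$ be $\{(1,2)\}$ or $\{(2,1)\}$. Every $\epsilon$-free recursively enumerable language is $L(G)$ for some $\{p\}$-grammar $G$.*

**Proof:** Call $u$ **anchored** if $u.\mathrm{SELF}=u$. At an anchored node $u$:

- $back(f,g)=meet(\mathrm{SELF},fg)$ requires $u.fg=u$ and stays at $u$;

- $enter(f)=meet(\mathrm{SELF}\,f,\ f\,\mathrm{SELF})$ moves to $u.f$ and requires that it be anchored.

Fix a one-tape Turing machine for the language, whose accepting configurations repeat forever. We use its usual tableau. Rows are configurations between a left mark and a right mark, and successive rows are checked by $2\times3$ windows, which keep the marks in their columns.

Branching and non-recursive rules build a node $e$ from which $R$-arcs spell the left mark, the initial state, the input and a blank. They also anchor $e$: one rule exports $e$ and $e.\mathrm{SELF}$ under two features, and the next rule equates these features. Both rules are acyclic. Lemma 5.2 then runs the following program from $e$, and the start TFS is **checked**.

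The program begins a pass at the anchored first node of a row $u_1,u_2,\ldots$ joined by $R$-arcs. As long as its node $u_i$ is not the right mark, it performs
$$back(R,L),\quad enter(R),\quad back(D,U),\quad go(L),\quad meet(RD,DR),\quad go(U).$$
These moves end at $u_{i+1}$, which is anchored. They establish $u_{i+1}.L=u_i$ and $(u_i.D).R=u_{i+1}.D$. On the way the program tests every window, reading the paths $\epsilon,R,RR,D,RD,RRD$. In the first pass it also tests that the input is followed by blanks up to a right mark.

At the right mark the program follows $L$-arcs back to the left mark. It stops if the row contained the accepting state. Otherwise it performs $enter(D)$ and begins a new pass.

By induction, each pass of a successful run traverses the next configuration of a computation, so the machine accepts. Conversely, take an accepting tableau with one extra row. Join neighboring cells by arcs $R,L,D,U$, and give every cell a SELF-loop. The program succeeds in this model.

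### 5.4 Two Tags

The first of the three cases below is classical ([9, 12]). The other two show that the second tag need not connect the head with the body.

**Theorem 5.7** *Let $p$ be one of $\{(1,1),(1,1)\}$, $\{(1,1),(0,2)\}$ and $\{(1,1),(2,0)\}$. For every $\epsilon$-free recursively enumerable language $L$ there is a $\{p\}$-grammar $G$ with $L(G)=L_{ac}(G)=L$.*

**Proof:** Take a two-stack machine for $L$ that starts with the input on the first stack. Each transition reads the two top symbols, and on each stack it keeps the content, pops, or pushes a symbol. The bottom marks are never popped. Represent a stack by a list of labeled nodes joined by $T$-arcs, and a configuration by a node whose features $S_1,S_2$ hold the stacks. Between consecutive configurations $x,x'$, stack $s$ satisfies
$$x.S_s=x'.S_s,\qquad x.S_sT=x'.S_s,\qquad\text{or}\qquad x.S_s=x'.S_sT,\tag{3}$$
according to the operation.

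For the first pattern, label configurations by states. Make each transition a unit rule with body $x$ and head $x'$, which imposes (3) for both stacks and specifies the symbols read and pushed. It has at most two tags, each of weight $(1,1)$. Branching and non-recursive rules build the initial configuration, and the start TFS is the accepting state.

For the other patterns, put the configurations on a list $x_r=e.N^r$. Label each by the transition taken from it, or by **stop**. Branching and non-recursive rules give $e$ the initial stacks and the label of a transition leaving the initial state.

The program for stack $s$ is a loop that stops exactly at a node labeled **stop**. At a node labeled by a transition $\tau$, it tests the symbols that $\tau$ reads and pushes on stack $s$. It tests that the label at $N$ is a transition leaving the state that $\tau$ enters, or is **stop** if that state is accepting. Then it imposes the appropriate equation of (3), with $x'=x.N$, by a move $side(\cdot,\cdot\,;NN)$. Lemma 5.2 runs both programs from $e$ and from $e.N$, and the start TFS is **checked**.

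In any model of a derivation tree some $x_t$ is labeled **stop**; take the least such $t$. Each $x_r$ with $r<t$ is visited by the two programs of its parity. By induction on $r$, the nodes $x_0,\ldots,x_t$ describe an accepting computation.

Conversely, an accepting computation of length $t$ gives a list $x_0,\ldots,x_{t+1}$ whose last two nodes are labeled **stop**. Add one stack node for each initial symbol and each push. Every $T$-arc leads to a node deeper in its stack, so the model is acyclic, and all four programs succeed in it.

### 5.5 Proof of the Trichotomy

The three hypotheses of theorem 3.4 are exhaustive and mutually exclusive. Every language generated is $\epsilon$-free and recursively enumerable.

In case (I) the $P$-grammars are linear, and theorem 4.13 applies.

In case (II) they are one-tag, and theorem 4.12 gives the upper bound for the acyclic interpretation. Moreover, $P$ contains some $\{(b,h)\}$ with $b,h\ge1$ and $b+h\ge3$. This pattern is $\ge\{(1,2)\}$ or $\ge\{(2,1)\}$, so theorems 5.5 and 5.6 give the lower bounds.

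In case (III) some pattern in $P$ has a pair that is at least $(1,1)$, and a second pair whose components sum to at least 2. The second pair is at least $(1,1)$, $(0,2)$ or $(2,0)$, so theorem 5.7 applies.

## A Examples

The example grammar of [18] has one unit rule, which turns a proper name into a noun phrase. It shares the values of HEAD and CASE, but since a phrase is not a word it is not recursive. That grammar is therefore linear.

The following rule adds an adverbial to the subcategorization list of a verb:

$$\begin{bmatrix}\textbf{verb}\\ HEAD:&\boxed{1}\\ SBCT:&\boxed{2}\end{bmatrix}\Rightarrow\begin{bmatrix}\textbf{verb}\\ HEAD:&\boxed{1}\\ SBCT:&\begin{bmatrix}\textbf{nelist}\\ 1ST:&[\textbf{adv}]\\ RST:&\boxed{2}\end{bmatrix}\end{bmatrix}\tag{4}$$

Applied to a verb with an empty list, it yields lists of every length. These analyses are pairwise incomparable, so the subsumption check removes none of them. If (4) is the only recursive rule, HEAD is passive and the pattern is $\{(1,1)\}$. By theorem 4.13 the language is in NP, whatever the branching rules do with the list.

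The rule for a transition from $p$ to $q$ by the move $meet(LR,RL)$ is:

$$\begin{bmatrix}q\\ ENV:&\boxed{1}\\ AT:&\boxed{2}\end{bmatrix}\Rightarrow\begin{bmatrix}p\\ ENV:&\boxed{1}\\ AT:&\begin{bmatrix}L:&[R:\ \boxed{2}\,]\\ R:&[L:\ \boxed{2}\,]\end{bmatrix}\end{bmatrix}\tag{5}$$

Its pattern is $\{(1,2)\}$, which differs from that of (4) by one occurrence of one tag. By theorem 3.4, this pattern yields exactly the $\epsilon$-free languages in NSPACE($n\log n$) if unification checks for cycles, and all $\epsilon$-free recursively enumerable languages if it does not.
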